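\documentclass{article}
\usepackage{amsmath,amssymb,amsthm,booktabs,fullpage}
\usepackage[round]{natbib}
\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem{cor}{Corollary}
\theoremstyle{definition}
\newtheorem{defn}{Definition}
\newtheorem{assump}{Assumption}
\newtheorem{eg}{Example}
\newcommand{\R}{\mathbb{R}}
\newcommand{\TD}{\mathtt{D}}
\newcommand{\n}{\partial}
\newcommand{\Nc}{\mathcal{N}}
\newcommand{\Fc}{\mathcal{F}}
\newcommand{\Bc}{\mathcal{B}}
\newcommand{\Mc}{\mathcal{M}}
\DeclareMathOperator{\diag}{diag}

\begin{document}
\title{Newton-type Methods of Near-Optimal Order\\ for Minimax Optimization}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Newton-type methods are used to refine approximate solutions of nonconvex-nonconcave minimax problems. The Complete Newton (CN) method of Zhang, Wu, Poupart and Yu solves a linear system in all $d$ variables at each step, and converges to a strict local minimax point with order $\sqrt2$. We ask what order can be reached per gradient or Hessian-vector product. Under the same assumptions, we give a parameter-free method that evaluates the Hessian once, then uses one gradient per step, and has order $\tau_d$, the positive root of $\tau^{d+1}=\tau^d+1$. For the oracle cost of one CN step this is order $\tau_d^d\sim d/\log d$. The classical secant method reaches $\tau_d$ when its steps remain uniformly linearly independent; we need no such condition. A variant with Newton steps for the follower has order $\tau_n$, where $n$ is the dimension of the leader. We also prove lower bounds for methods with unlimited memory. They show that accuracy $\epsilon$ takes $(1+o(1))\frac{d}{\log d}\log\log\frac1\epsilon$ oracle calls, even with randomization, and that no deterministic guarantee in terms of $d$ alone can exceed order $\tau_{d-2}$.
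\end{abstract}

\section{Introduction}

\begin{table}[t]
\centering
\caption{Guaranteed local order of convergence for a budget of $d=n+m$ gradients or Hessian-vector products. An exact solve with a new $d\times d$ Hessian is charged $d$ products. The symbol $\sim$ refers to $d\to\infty$.}
\label{tbl}
\medskip
\begin{tabular}{lll}
\toprule
\textbf{Algorithm} & \textbf{Order per $d$ calls} & \textbf{Memory}\\
\midrule
CN \citep{zhang2020} & at most $\sqrt2$ & $O(d)$\\
Newton's method for $\nabla f=0$ & $\sim 2$ & $O(d)$\\
Broyden's method \citep{gay1979} & $\sqrt2$ & $O(d^2)$\\
Periodic Hessian refresh \citep{shamanskii1967,brent1973} & $\sim d/(e\log d)$ & $O(d^2)$\\
\textbf{Complete Secant} (Theorem~\ref{thm:CS}) & $\tau_d^d\sim d/\log d$ & $O(d^2)$\\
\midrule
Any deterministic method, $m=1$ (Theorem~\ref{thm:lower}) & at most $\tau_{d-2}^d\sim d/\log d$ & any\\
Any randomized method, any $n,m$ (Theorem~\ref{thm:lower}) & at most $(d+1)^{d/(d-1)}\sim d$ & any\\
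\bottomrule
\end{tabular}
\end{table}

Generative adversarial networks and adversarial training lead to sequential zero-sum games whose payoff is neither convex for the leader nor concave for the follower. The standard local solution of such a game is the strict local minimax point \citep{evtushenko1974a,jin2020}. Gradient descent ascent and its corrected variants approach these points linearly, at a speed that depends on the conditioning of both players \citep{fiez2020,wang2020,li2022}.

\citet{zhang2020} proposed two remedies. Gradient-Descent-Newton (GDN) gives the follower a Newton step and converges linearly. Complete Newton (CN) gives both players a Newton step, and their main theorem bounds its error by a multiple of $q^{2^{\lfloor(t-1)/2\rfloor}}$ with $q<1$. Later second-order methods added instability at unwanted stationary points \citep{chinchilla2022}, and global guarantees when the follower's problem is strongly concave \citep{luo2021,ma2026,zhou2026}.

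The rate of CN assumes exact linear solves, and an exact Krylov solve in $d$ variables takes $d$ Hessian-vector products in general. To compare methods fairly, one should therefore measure the order of convergence per oracle call. In this measure the best unconditional guarantees that we know come from the literature on nonlinear equations \citep{brent1973}, and we know of no matching limit for arbitrary methods. We improve these guarantees and supply such limits.

\paragraph{Contributions.} Let $\tau_k\in(1,2)$ be the root of $\tau^k(\tau-1)=1$, for $k\ge1$.
\begin{itemize}
\item Our main result, Theorem~\ref{thm:CS}, gives order $\tau_d$ per gradient under the assumptions of the CN theorem. The bound is non-asymptotic, and its neighborhood is optimal up to an absolute constant.
\item Theorem~\ref{thm:SN} replaces the linear rate of GDN by order $\tau_n$, whatever the dimension of the follower.
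\item Theorem~\ref{thm:lower} shows that, for deterministic methods, these orders cannot in general be raised beyond $\tau_{d-2}$ and $\tau_{n-1}$, respectively. It also determines the leading term of the randomized oracle complexity for every split $d=n+m$. For general nonlinear systems, $\tau_d$ is exactly the optimal deterministic order.
\end{itemize}
Table~\ref{tbl} gives a comparison. The price of these rates is a dense matrix in memory, which CN avoids. All proofs are in the appendices.

\paragraph{Notations.} We write $z=(x,y)\in\R^n\times\R^m$ and $d=n+m$, with $n,m\ge1$. Norms are Euclidean or spectral, logarithms are natural, and $a\vee b$ and $a\wedge b$ denote the maximum and the minimum. As in \citet{zhang2020}, the total derivatives are
\[
\TD_xf=\n_xf-\n_{xy}f\,(\n_{yy}f)^{-1}\n_yf,\qquad
\TD_{xx}f=\n_{xx}f-\n_{xy}f\,(\n_{yy}f)^{-1}\n_{yx}f .
\]

\section{Preliminaries}

We consider $\min_x\max_yf(x,y)$ for a twice continuously differentiable $f$.

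\begin{defn}[\textbf{strict local minimax}, \citealp{evtushenko1974a}]
A point $z^*$ is a strict local minimax point (SLmM) if $\nabla f(z^*)=0$ and $\n_{yy}f(z^*)\prec0\prec\TD_{xx}f(z^*)$.
\end{defn}

The Hessian at a SLmM is nonsingular, because its determinant is $\det\n_{yy}f\cdot\det\TD_{xx}f$. Our smoothness assumption is equivalent to the blockwise one of \citet{zhang2020}.

\begin{assump}[\textbf{Lipschitz Hessian}]\label{asp}
$\nabla^2f$ is $\rho$-Lipschitz on a ball $\Nc$ centered at $z^*$, where $\rho>0$.
\end{assump}

Near a SLmM, the equation $\n_yf(x,r(x))=0$ defines a continuously differentiable best response $r$. The function $\psi(x)=f(x,r(x))$ has gradient $\n_xf(x,r(x))$ and Hessian $\TD_{xx}f(x,r(x))$. Under Assumption~\ref{asp} this Hessian is Lipschitz near $x^*$.

We say that a sequence converges with \emph{order} $\tau>1$ if $\|z_t-z^*\|\le C\exp(-c\tau^t)$ for some $C,c>0$. The CN iteration is
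\begin{equation}\label{eq:CN}
x_{t+1}=x_t-[(\TD_{xx}f)^{-1}\n_xf](x_t,y_t),\qquad
y_{t+1}=y_t-[(\n_{yy}f)^{-1}\n_yf](x_{t+1},y_t).
\end{equation}
Its known error bound squares every two steps, which is order $\sqrt2$. A sharper analysis cannot improve this.

\begin{eg}[\textbf{the order of CN is $\sqrt2$}]\label{eg}
The origin is a SLmM of $f(x,y)=xy-y^2/2+y^3/3$. Every neighborhood of it contains a nonempty open set of initial points from which CN converges to it with no order larger than $\sqrt2$. See Appendix~\ref{app:eg}.
\end{eg}

\begin{defn}[\textbf{oracle call}]\label{def:call}
A \emph{gradient call} returns $f(z)$ and $\nabla f(z)$ at any chosen $z$. A \emph{product call} returns $\nabla^2f(z)v$ for any chosen $v$, at a point $z$ where a gradient call has been made.
\end{defn}

The last restriction reflects automatic differentiation, which forms the gradient before any product. We work in exact arithmetic throughout.

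\section{Secant-Newton (SN) and the weighted secant update}

Both of our algorithms use the following update in some dimension $k$. It receives vectors $g_t\in\R^k$ and scales $\beta_t>0$, and starts from a matrix $B_0$ and $P_0=I$:
\begin{equation}\label{eq:update}
\begin{aligned}
s_t&=-B_t^{-1}g_t, &\lambda_t&=(t+1)^2\beta_t^4/\beta_0^2,\\
B_{t+1}&=B_t+\frac{g_{t+1}s_t^\top P_t}{\lambda_t+s_t^\top P_ts_t},\qquad &
P_{t+1}&=P_t-\frac{P_ts_ts_t^\top P_t}{\lambda_t+s_t^\top P_ts_t}.
\end{aligned}
\end{equation}
This is recursive least squares: $B_t$ minimizes $\|B-B_0\|_F^2+\sum_{i<t}\|Bs_i-(g_{i+1}-g_i)\|^2/\lambda_i$. Updates of this kind go back to \citet{thomas1975}; our contribution lies in the weights and the analysis. By the Sherman--Morrison formula, one step takes $O(k^2)$ arithmetic operations.

\emph{Secant-Newton} keeps the follower's update from GDN and applies \eqref{eq:update} to the leader. It takes $k=n$, $g_t=\TD_xf(z_t)$ and $B_0=\TD_{xx}f(z_0)$, and sets
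\[
x_{t+1}=x_t+s_t,\qquad y_{t+1}=y_t-[(\n_{yy}f)^{-1}\n_yf](x_{t+1},y_t),
\]
with the scales
\[
\beta_0=\|s_0\|+\|[(\n_{yy}f)^{-1}\n_yf](z_0)\|,\qquad \beta_{t+1}=\|s_{t+1}\|\vee\frac{\beta_t^2}{10\beta_0}.
\]
Each step solves two systems with $\n_{yy}f$, where GDN solves one. The block $\n_{xx}f$ is used only at $z_0$.

\begin{thm}[\textbf{Secant-Newton}]\label{thm:SN}
Let $z^*$ be a SLmM at which Assumption~\ref{asp} holds. There is a constant $C$ such that, for every $z_0\ne z^*$ sufficiently close to $z^*$, SN is well defined and
\[
\|z_t-z^*\|\le C\,\|z_0-z^*\|\;2^{-\tau_n^t}\qquad\text{for all }t\ge0 .
\]
\end{thm}

\paragraph{Proof techniques.} The classical analysis of secant methods shows that $B_t$ approaches the Hessian, and this requires the steps to keep exploring every direction. We do not prove that $B_t$ converges to the Hessian. We show that whenever a step falls short of squaring the error, $\det P_t^{-1}$ grows by a corresponding factor. In dimension $k$ this determinant is controlled by the $k$ largest weights, which bounds the total shortfall.

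\section{Complete Secant (CS)}

\emph{Complete Secant} applies \eqref{eq:update} to both players at once:
\[
k=d,\qquad g_t=\nabla f(z_t),\qquad B_0=\nabla^2f(z_0),\qquad \beta_t=\|s_t\|,\qquad z_{t+1}=z_t+s_t .
\]
If $g_t=0$, it stays at $z_t$. It has no tuning parameter. Computing $z_t$ takes $d$ product calls and $t$ gradient calls.

\begin{thm}[\textbf{Complete Secant}]\label{thm:CS}
Let $z^*$ be a SLmM, or any stationary point with a nonsingular Hessian, and let Assumption~\ref{asp} hold. Put $\sigma=1/\|\nabla^2f(z^*)^{-1}\|$ and $R=\sigma/(12\rho)$. For every $z_0\in\Nc$ with $\|z_0-z^*\|<R$, CS is well defined and
\[
\|z_t-z^*\|\le R\left(\frac{\|z_0-z^*\|}{R}\right)^{\tau_d^t}\qquad\text{for all }t\ge0 .
\]
The same holds when $\nabla f$ and $\nabla^2f$ are replaced by any vector field and its Jacobian.
\end{thm}

The theorem allows $\n_{yy}f(z^*)$ to be singular, in which case \eqref{eq:CN} is undefined at $z^*$. It also extends to solutions that are not isolated, such as a generator determined only up to rotation. The order then depends on the rank of the Hessian.

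\begin{cor}[\textbf{non-isolated solutions}]\label{cor:MB}
Let Assumption~\ref{asp} hold, let $\nabla^2f(z^*)$ have rank $k\ge1$, and let $z^*$ lie on a $(d-k)$-dimensional $C^1$ submanifold $\Mc$ of stationary points. Let $U\in\R^{d\times k}$ contain orthonormal eigenvectors of $\nabla^2f(z_0)$ for its $k$ eigenvalues of largest modulus. If $z_0$ is sufficiently close to $z^*$, then CS applied to $u\mapsto f(z_0+Uu)$ from $u_0=0$ gives points $z_0+Uu_t$ that converge with order $\tau_k$ to a point of $\Mc$.
\end{cor}

\subsection{Comparing with Complete Newton}\label{sec:cmp}

\paragraph{Order.} One exact CN step costs at least as many calls as $d$ steps of CS. These $d$ steps multiply the exponent in Theorem~\ref{thm:CS} by $\tau_d^d=1/(\tau_d-1)$, which exceeds $2$ because $\tau_d\le\tau_2<3/2$. For large $d$, the number $u=d\log\tau_d$ solves $e^u(e^{u/d}-1)=1$. Hence $ue^u\sim d$, and
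\begin{equation}\label{eq:asym}
d\log\tau_d=\log d-\log\log d+o(1),\qquad \tau_d^d\sim d/\log d .
\end{equation}

\paragraph{Neighborhood.} Suppose that near $z^*$ all Hessian blocks have norm at most $\ell$, that $\n_{yy}f\preceq-\mu_yI$, and that $\TD_{xx}f\succeq\mu_xI$ with $\mu_x\le\ell$. Put $\kappa_x=\ell/\mu_x$ and $\kappa_y=\ell/\mu_y$. In terms of these constants, the radius in the CN theorem is $O(\mu_y/(\rho\kappa_x\kappa_y^3))$, whereas
\begin{equation}\label{eq:radius}
R\ge\frac{\mu_y}{36\rho\kappa_x}.
\end{equation}
The radius $R$ is comparable to the classical one for Newton's method with exact Hessians. No method can guarantee convergence to $z^*$ from distance $\pi\sigma/\rho$. This fact and \eqref{eq:radius} are proved in Appendix~\ref{app:radius}.

\subsection{Comparing with secant methods and their variants}

The sequential secant method \citep{wolfe1959} has order $\tau_d$ provided that every $d$ consecutive normalized steps are uniformly linearly independent \citep{ortega1970}. This is a condition on the run, and smoothness of $f$ does not imply it. \citet{brent1973} avoids it by rebuilding the matrix periodically, and obtains the per-call order
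\[
\max_{j\ge1}\Big(\tfrac12\big(j+\sqrt{j^2+4}\big)\Big)^{1/(d+j-1)} .
\]
For $d=10$ this is about $1.13$, while $\tau_{10}\approx1.18$. For large $d$, the order of CS per $d$ calls is larger by a factor tending to $e$. Brent's method thus already has the leading term $\log d$ in \eqref{eq:asym}, and CS improves the constant term. We show next that the leading term is optimal for every split of the variables, and that for deterministic methods all terms displayed in \eqref{eq:asym} are optimal in the worst case over splits.

\section{Lower bounds}

Let $J=\diag(I_n,-I_m)$ and fix $\Delta\in(0,1/20]$. Let $\Fc$ consist of the $C^\infty$ functions on $\R^d$ that have a $1$-Lipschitz Hessian, satisfy $\|\nabla^2f-J\|\le1/10$ everywhere, and have a stationary point $z^*$ with $\|z^*\|\le\Delta$. This point is unique and is a SLmM. Since $R\ge0.075$, Theorem~\ref{thm:CS} applies uniformly on $\Fc$ from $z_0=0$. The methods below may use unlimited memory and computation.

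\begin{thm}[\textbf{limits on the order}]\label{thm:lower}
There is a constant $C=C(n,m,\Delta)$ such that the following holds for every $t$ and every method that makes $t$ calls and returns a point $\hat z$.
\begin{enumerate}
\item[(a)] Even if the method is randomized, there is $f\in\Fc$ such that, with probability at least $3/4$,
\[
\|\hat z-z^*\|\ge\exp\big(-C(d+1)^{t/(d-1)}\big).
\]
\item[(b)] If the method is deterministic and $N\in\{n,m\}$ is at least $2$, there is $f\in\Fc$ such that
\[
\|\hat z-z^*\|\ge\exp\big(-C\tau_{N-1}^t\big).
\]
For $N=n$ this holds even if a gradient call at $(x,y)$ reveals the whole functions $f(x,\cdot)$ and $\n_xf(x,\cdot)$.
\item[(c)] Suppose instead that the calls return values and Jacobian-vector products of a field $F:\R^d\to\R^d$, where $F'$ is $1$-Lipschitz, $\|F'-I\|\le1/10$, and the zero $z^*$ has norm at most $\Delta$. If the method is deterministic, some such field has $\|\hat z-z^*\|\ge\exp(-C\tau_d^t)$.
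\end{enumerate}
\end{thm}

A step of SN uses a single call of the stronger kind in (b). So when the follower's information is free and $n\ge2$, the best order that a deterministic method can guarantee lies in $[\tau_n,\tau_{n-1}]$, for every $m$. With ordinary calls, $m=1$ and $d\ge3$, it lies in $[\tau_d,\tau_{d-2}]$. By (c), any deterministic improvement on $\tau_d$ must exploit structure that general fields lack, such as the symmetry of the Hessian. Finally, (a), Theorem~\ref{thm:CS} and \eqref{eq:asym} give the complexity for every split.

\begin{cor}[\textbf{oracle complexity}]
Let $T(\epsilon)$ be the least number of calls with which some randomized method reaches error at most $\epsilon$, with probability at least $1/2$, on every $f\in\Fc$. Then
\[
\frac{d-1}{\log(d+1)}\le\liminf_{\epsilon\to0}\frac{T(\epsilon)}{\log\log(1/\epsilon)}\le\limsup_{\epsilon\to0}\frac{T(\epsilon)}{\log\log(1/\epsilon)}\le\frac1{\log\tau_d},
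\]
and both outer terms are $(1+o(1))\,d/\log d$ as $d\to\infty$.
\end{cor}

\section{Conclusions}

Near a strict local minimax point, doubling the number of correct digits asymptotically costs about $d/\log_2d$ gradients or Hessian-vector products in the worst case. Complete Secant attains this cost from a neighborhood of optimal size, with no condition on its steps. Three questions remain. The exact optimal order for zero-sum games is not determined, and our bounds are farthest apart when $n\approx m$. We do not know whether the same cost is possible with $O(d)$ memory. We have also not studied rounding errors or stochastic gradients.

\appendix

\section{Analysis of Example~\ref{eg}}\label{app:eg}

We have $\n_xf=y$, $\n_yf=x-y+y^2$, $\n_{yy}f=-(1-2y)$ and $\TD_{xx}f=1/(1-2y)$. So the origin is a SLmM, and \eqref{eq:CN} becomes
\[
x_{t+1}=x_t-(1-2y_t)y_t,\qquad y_{t+1}=\frac{\n_yf(z_t)}{1-2y_t}.
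\]
The follower takes a Newton step on the monic quadratic $\n_yf(x_{t+1},\cdot)$, so $\n_yf(z_{t+1})=(y_{t+1}-y_t)^2$. Hence
\[
y_{t+2}=\frac{(y_t-y_{t+1})^2}{1-2y_{t+1}}.
\]
Suppose that $0<4y_t^2\le y_{t+1}\le y_t/4$. Then $y_t\le1/16$, so $(1-y_{t+1}/y_t)^2\le1-y_{t+1}/y_t\le1-2y_{t+1}$. Therefore
\[
9y_{t+1}^2\le\tfrac9{16}y_t^2\le y_{t+2}\le y_t^2\le y_{t+1}/4 ,
\]
and the supposition holds at $t+1$. For each $y_0\in(0,1/16)$ it holds at $t=0$ for an interval of values $x_0=O(y_0)$. For these initial points $y_t\to0$, and $x_t=y_t-y_t^2+(1-2y_t)y_{t+1}\to0$. But $\|z_{2j}\|\ge y_{2j}\ge(9y_0/16)^{2^j}$ for all $j$, which excludes every order above $\sqrt2$. \qed

\section{Proofs of local convergence}

\subsection{The weighted secant update}

The following lemma is purely algebraic. The vectors $g_t$ in it are arbitrary.

\begin{lem}[\textbf{determinant bound}]\label{lem:key}
Let $H\in\R^{k\times k}$ satisfy $\|H^{-1}\|\le1/\sigma$, and let $q\in(0,1]$. Suppose that \eqref{eq:update} has been carried out for $t<T$. Put $\xi_t=g_{t+1}-g_t-Hs_t$, and assume
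\[
\Gamma_T:=\Big(\|B_0-H\|^2+\sum_{t<T}\|\xi_t\|^2/\lambda_t\Big)^{1/2}\le\frac{q\sigma}6 .
\]
\begin{enumerate}
\item[(i)] For $t\le T$ we have $\|B_t-H\|\le\sigma/6$ and $\|B_t^{-1}\|\le6/(5\sigma)$. In particular, $s_T$ is defined.
\item[(ii)] If also $\|s_t\|\le\beta_t$ and $\beta_{t+1}\le\|s_{t+1}\|\vee\frac{q\beta_t^2}{5\beta_0}$ for all $t<T$, then $\displaystyle\beta_T\le\frac{\beta_0}{T+1}\,q^{\tau_k^T-1}$.
\end{enumerate}
\end{lem}

\begin{proof}
\textbf{Part I: the estimation error.} For $t\le T$ define
\[
Z_t=\Big[\frac{s_0}{\sqrt{\lambda_0}},\dots,\frac{s_{t-1}}{\sqrt{\lambda_{t-1}}}\Big],\qquad X_t=[I,Z_t],\qquad
Y_t=\Big[B_0-H,\frac{\xi_0}{\sqrt{\lambda_0}},\dots,\frac{\xi_{t-1}}{\sqrt{\lambda_{t-1}}}\Big],
\]
and $M_t=X_tX_t^\top\succeq I$. Then $\|Y_t\|\le\Gamma_T$. The Sherman--Morrison formula gives $P_t=M_t^{-1}$ and $B_{t+1}=B_t+g_{t+1}s_t^\top P_{t+1}/\lambda_t$. Since $g_t=-B_ts_t$, we also have
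\begin{equation}\label{eq:res}
g_{t+1}=\xi_t-(B_t-H)s_t .
\end{equation}
It follows that $(B_{t+1}-H)M_{t+1}=(B_t-H)M_t+\xi_ts_t^\top/\lambda_t$. Summing gives
\[
B_t-H=Y_tX_t^\top P_t .
\]
For every $s$ we have $\|X_t^\top P_ts\|^2=s^\top P_ts\le\|s\|^2$. Thus $\|B_t-H\|\le\Gamma_T$, which proves (i).

\textbf{Part II: one step.} Let $t<T$. By \eqref{eq:res},
\[
g_{t+1}=Y_{t+1}\begin{bmatrix}-X_t^\top P_ts_t\\ \sqrt{\lambda_t}\end{bmatrix},
\qquad\text{so}\qquad \|s_{t+1}\|\le\frac6{5\sigma}\|g_{t+1}\|\le\frac q5\sqrt{\lambda_t+s_t^\top P_ts_t}.
\]
Since $\beta_t^2/\beta_0\le\sqrt{\lambda_t}$, the same bound holds for $\beta_{t+1}$. Put $\nu_t=(t+1)\beta_t/\beta_0$, so that $\sqrt{\lambda_t}=\nu_t\beta_t$. The identity $\det M_{t+1}=(1+s_t^\top P_ts_t/\lambda_t)\det M_t$ gives
\begin{equation}\label{eq:step}
\beta_{t+1}\le\frac q5\sqrt{\lambda_t+s_t^\top P_ts_t}=\frac q5\,\beta_t\nu_t\sqrt{\frac{\det M_{t+1}}{\det M_t}} .
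\end{equation}
The inequality in \eqref{eq:step} and $s_t^\top P_ts_t\le\beta_t^2$ imply $\nu_{t+1}\le\frac25\nu_t\sqrt{1+\nu_t^2}$. By induction, $1=\nu_0\ge\nu_1\ge\dots\ge\nu_T$.

\textbf{Part III: all steps.} The number $\det M_t=\det(I+Z_t^\top Z_t)$ is the sum of the $2^t$ principal minors of $Z_t^\top Z_t$, including the empty one. Minors of size larger than $k$ vanish. The column $s_i/\sqrt{\lambda_i}$ has norm at most $1/\nu_i$, so Hadamard's inequality and the monotonicity of $\nu_i\le1$ give
\[
\det M_t\le2^t\prod_{i=(t-k)\vee0}^{t-1}\nu_i^{-2}.
\]
Multiplying \eqref{eq:step} over the first $t$ steps and using $t+1\le2^t$, we obtain
\[
\nu_t\le(t+1)\Big(\frac q5\Big)^t\sqrt{\det M_t}\;\prod_{i<t}\nu_i\le q^t\prod_{0\le i<t-k}\nu_i .
\]
Write $\tau=\tau_k$, and suppose inductively that $\nu_i\le q^{\tau^i-1}$ for $i<t$. Then $\nu_t\le q^a$ with
\[
a=t+\sum_{0\le i<t-k}(\tau^i-1)=(t\wedge k)+\sum_{0\le i<t-k}\tau^i\ \ge\ \sum_{j=0}^{t-1}\tau^{j-k}=\tau^t-1 .
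\]
The last equality uses $\tau^k(\tau-1)=1$. Taking $t=T$ proves (ii).
\end{proof}

\subsection{Proof of Theorem~\ref{thm:SN}}

Fix a small neighborhood $\Nc'$ of $z^*$ on which $\n_{yy}f$ and $\nabla^2\psi$ are uniformly definite and $\TD_{xx}f$ is Lipschitz. All constants in $O(\cdot)$ depend only on $f$ and $\Nc'$. For $(x,y)\in\Nc'$ and $v=r(x)-y$, Taylor expansion at $(x,y)$ gives
\[
\nabla\psi(x)=\n_xf+\n_{xy}f\,v+O(\|v\|^2),\qquad 0=\n_yf+\n_{yy}f\,v+O(\|v\|^2).
\]
Consequently,
\begin{equation}\label{eq:taylor}
y-(\n_{yy}f)^{-1}\n_yf=r(x)+O(\|v\|^2),\qquad \TD_xf(x,y)=\nabla\psi(x)+O(\|v\|^2).
\end{equation}

We use Lemma~\ref{lem:key} with $H=\nabla^2\psi(x^*)$, $\sigma=1/\|H^{-1}\|$ and $q=1/2$. The scales of SN satisfy the conditions in (ii) by definition. Put $\delta=\|z_0-z^*\|$ and $a_t=\|y_t-r(x_t)\|$. We have $\|B_0-H\|=O(\delta)$, so \eqref{eq:taylor} gives $s_0=x^*-x_0+O(\delta^2)$. The second term of $\beta_0$ is $a_0+O(a_0^2)$. For small $\delta$, therefore, $\beta_0=\Theta(\delta)$ and $a_0\le2\beta_0$.

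We prove by induction that $z_t\in\Nc'$, $\Gamma_t\le\sigma/12$ and $a_t\le2\beta_t$. These hold at $t=0$; assume them up to $t$. The lemma gives $\|B_t\|=O(1)$ and $\beta_t\le\beta_0$. By strong convexity of $\psi$ and \eqref{eq:taylor},
\begin{equation}\label{eq:xerr}
\|x_t-x^*\|=O(\|\nabla\psi(x_t)\|)=O(\|B_ts_t\|+a_t^2)=O(\beta_t).
\end{equation}
So $\|x_{t+1}-x^*\|$ and $\|y_t-r(x_{t+1})\|$ are $O(\beta_t)$. For small $\delta$ the point $(x_{t+1},y_t)$ lies in $\Nc'$, and \eqref{eq:taylor} gives $a_{t+1}=O(\beta_t^2)$. Hence $z_{t+1}\in\Nc'$. Since $\nabla^2\psi$ is Lipschitz,
\[
\|\xi_t\|\le\|\nabla\psi(x_{t+1})-\nabla\psi(x_t)-Hs_t\|+O(a_t^2+a_{t+1}^2)=O(\beta_t^2).
\]
The same estimate holds at all earlier steps. Thus $\|\xi_i\|/\sqrt{\lambda_i}=O(\beta_0/(i+1))$ for $i\le t$, and $\Gamma_{t+1}=O(\delta)\le\sigma/12$. Now $\beta_{t+1}$ is defined, and $a_{t+1}=O(\beta_t^2)=O(\beta_0\beta_{t+1})\le2\beta_{t+1}$. None of the smallness requirements on $\delta$ depends on $t$, so the induction is complete.

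By \eqref{eq:xerr} and $a_t\le2\beta_t$, we have $\|z_t-z^*\|=O(\beta_t)$. Lemma~\ref{lem:key}(ii) bounds this by $O(\delta\,2^{-\tau_n^t})$. \qed

\subsection{Proofs of Theorem~\ref{thm:CS} and Corollary~\ref{cor:MB}}

\begin{proof}[Proof of Theorem~\ref{thm:CS}]
Put $H=\nabla^2f(z^*)$, $e_t=z_t-z^*$, $\delta=\|e_0\|$ and $q=\delta/R=12\rho\delta/\sigma<1$. We may assume $\delta>0$. We prove by induction that, until the method stops,
\begin{equation}\label{eq:ind}
\|e_t\|\le\delta\qquad\text{and}\qquad\frac{\|\xi_i\|}{\sqrt{\lambda_i}}\le\frac{25}{24}\cdot\frac{\rho\delta}{i+1}\quad\text{for all }i<t .
\end{equation}
Assume \eqref{eq:ind} at $t$. Since $\|B_0-H\|\le\rho\delta$,
\[
\Gamma_t^2\le\rho^2\delta^2\Big(1+\Big(\frac{25}{24}\Big)^2\frac{\pi^2}6\Big)\le4\rho^2\delta^2=\Big(\frac{q\sigma}6\Big)^2 ,
\]
so Lemma~\ref{lem:key}(i) applies. Also $\|g_t-He_t\|\le\frac\rho2\|e_t\|^2\le\frac\sigma{24}\|e_t\|$. Therefore
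\[
\|e_{t+1}\|=\big\|B_t^{-1}\big((B_t-H)e_t+He_t-g_t\big)\big\|\le\frac6{5\sigma}\Big(\frac\sigma6+\frac\sigma{24}\Big)\|e_t\|=\frac14\|e_t\| ,
\]
and hence $\frac34\|e_t\|\le\|s_t\|\le\frac54\|e_t\|$. In particular, the method can stop only at $z^*$. If it does not stop, then
\[
\|\xi_t\|=\Big\|\int_0^1\big(\nabla^2f(z_t+us_t)-H\big)s_t\,du\Big\|\le\frac\rho2\big(\|e_t\|+\|e_{t+1}\|\big)\|s_t\|\le\frac56\rho\|s_t\|^2 .
\]
Dividing by $\sqrt{\lambda_t}=(t+1)\|s_t\|^2/\|s_0\|$ and using $\|s_0\|\le\frac54\delta$ proves \eqref{eq:ind} at $t+1$.

Lemma~\ref{lem:key}(ii) now applies with $\beta_t=\|s_t\|$. For $t\ge1$ it gives
\[
\|e_t\|\le\frac43\|s_t\|\le\frac{5\delta}{3(t+1)}\,q^{\tau_d^t-1}\le\delta\,q^{\tau_d^t-1}=R\,q^{\tau_d^t}.
\]
For $t=0$ the claim is an equality. We never used the symmetry of $\nabla^2f$, so the proof covers vector fields.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:MB}]
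Differentiating $\nabla f=0$ along $\Mc$ shows that the tangent space at $z^*$ lies in $\ker\nabla^2f(z^*)$. The two spaces have the same dimension, so they are equal. As $z_0\to z^*$, the range of $U$ tends to the range of $\nabla^2f(z^*)$, which is the normal space of $\Mc$. By the implicit function theorem, the slice $z_0+U\R^k$ meets $\Mc$ at a point $\bar z=z_0+U\bar u$ with $\bar u\to0$. The point $\bar u$ is stationary for the restricted function, and the Hessian there is $U^\top\nabla^2f(\bar z)U$. Its least singular value tends to the least nonzero singular value of $\nabla^2f(z^*)$. The restricted Hessian is $\rho$-Lipschitz on a ball of fixed radius about $\bar u$. So Theorem~\ref{thm:CS} applies in dimension $k$ once $z_0$ is close enough to $z^*$.
\end{proof}

\subsection{The size of the neighborhood}\label{app:radius}

At $z^*$ write $A=\n_{xx}f$, $K=\n_{xy}f$, $Q=-\n_{yy}f$ and $S=A+KQ^{-1}K^\top$. Block inversion gives
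\[
H^{-1}=WS^{-1}W^\top-\diag(0,Q^{-1}),\qquad W=\begin{bmatrix}I\\Q^{-1}K^\top\end{bmatrix}.
\]
This is a difference of positive semidefinite matrices, so its norm is at most the larger of their norms. Moreover,
\[
W^\top W=I+KQ^{-2}K^\top\preceq I+\frac{S+\ell I}{\mu_y}\preceq\Big(\frac1{\mu_x}+\frac{1+\kappa_x}{\mu_y}\Big)S\preceq\frac{3\kappa_x}{\mu_y}S .
\]
Hence $1/\sigma\le3\kappa_x/\mu_y$, which is \eqref{eq:radius}.

For the converse, let $v$ be a unit eigenvector of $H$ with eigenvalue $\pm\sigma$. In the spectral expansion of $\frac12z^\top Hz$, replace $\frac12(v^\top z)^2$ by $(\sigma/\rho)^2(1-\cos(\rho v^\top z/\sigma))$. The resulting function has a $\rho$-Lipschitz Hessian. Both $0$ and $2\pi(\sigma/\rho)v$ are stationary points with Hessian $H$, and a method started at their midpoint cannot converge to both. \qed

\section{Proofs of the lower bounds}

Throughout, $\theta$ is a fixed $C^\infty$ function that equals $1$ on the ball of radius $1/2$ and has compact support in the open unit ball. The number $\eta>0$ is sufficiently small in terms of $n$, $m$ and $\Delta$, and does not depend on $t$. We regard the output $\hat z$ as an additional gradient call, with index $t+1$.

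\subsection{Randomized methods}

A GOE matrix is symmetric, with independent $N(0,1)$ entries above the diagonal and $N(0,2)$ entries on it. Its law is invariant under orthogonal conjugation. By this invariance and induction, after any adaptively chosen products, its compression to the orthogonal complement of the queries is again GOE and is independent of the answers.

\begin{lem}[\textbf{$d-1$ products leave a residual}]\label{lem:goe}
Let $H=\bar H+\gamma G$, where $\bar H$ is a fixed symmetric $d\times d$ matrix, $\gamma>0$, and $G$ is GOE. Fix $b\ne0$ and $p>0$. Suppose that a method makes $d-1$ adaptive queries $v\mapsto Hv$. With probability at least $1-(d-1)p$, every $u$ in the span of the queries satisfies
\[
\|H\|^{d-1}\,\|Hu+b\|\ge(p\gamma)^{d-1}\|b\| .
\]
\end{lem}

\begin{proof}
We may orthonormalize the queries, replacing a redundant one by a new direction. Let $V_k$ contain the first $k$ of them as columns. Define $\omega_k\in\R^d$ by
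\[
\langle\omega_k,w\rangle=\det\big([V_k,w]^\top[HV_k,b]\big)\qquad\text{for all }w\in\R^d .
\]
Then $\omega_0=b$. The vector $\omega_k$ is orthogonal to the columns of $V_k$ and is determined by the first $k$ queries and answers.

Let $k\le d-2$, and condition on these and on the next query $v$. Choose a unit vector $w$, orthogonal to $V_k$ and $v$, such that $\omega_k\in\mathrm{span}\{v,w\}$. By symmetry of $H$, the only undetermined entries of $[V_k,v,w]^\top[HV_k,Hv,b]$ are $v^\top Hv$ and $w^\top Hv$. They lie in the same column, and their cofactors are $\langle\omega_k,w\rangle$ and $-\langle\omega_k,v\rangle$. They are independent Gaussians with variances $2\gamma^2$ and $\gamma^2$. So $\langle\omega_{k+1},w\rangle$ is Gaussian with standard deviation at least $\gamma\|\omega_k\|$, and the event $\|\omega_{k+1}\|<p\gamma\|\omega_k\|$ has probability at most $p$.

Outside these $d-1$ events, $\|\omega_{d-1}\|\ge(p\gamma)^{d-1}\|b\|$. For $u$ in the range of $V_{d-1}$, Hadamard's inequality gives
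\[
\|\omega_{d-1}\|=|\det[HV_{d-1},b]|=|\det[HV_{d-1},Hu+b]|\le\|H\|^{d-1}\|Hu+b\| .\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:lower}(a)]
\textbf{Part I: nested quadratics.} Choose $\Lambda=\Lambda(d)$ so that a GOE matrix has norm at most $\Lambda$ with probability at least $1/2$. Let $G_0,G_1,\dots$ be independent GOE matrices, each conditioned on this event. Define
\[
\delta_0=\eta,\qquad\gamma_j=\eta2^{-j}\delta_j,\qquad p_j=\frac{2^{-j}}{16d},\qquad\delta_{j+1}=(p_j\gamma_j/2)^d\,\delta_j ,
\]
and fix vectors $b_j$ of norm $\gamma_j\delta_j$. Since $\log(1/\delta_{j+1})=(d+1)\log(1/\delta_j)+O(j+1)$, we have
\begin{equation}\label{eq:scales}
\log(1/\delta_j)=O\big((d+1)^j\big).
\end{equation}
Start from $f_0(z)=\frac12z^\top Jz$, $H_0=J$ and $c_0=0$, and set
\begin{gather*}
f_{j+1}(c_j+u)=f_j(c_j+u)+\theta(u/\delta_j)\Big(\frac{\gamma_j}2u^\top G_ju+b_j^\top u\Big),\\
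H_{j+1}=H_j+\gamma_jG_j,\qquad c_{j+1}=c_j-H_{j+1}^{-1}b_j .
\end{gather*}
The second and third derivatives of the added term are at most $C_d\,\eta2^{-j}$, where $C_d$ depends only on $d$ and $\theta$. For small $\eta$, every $f_j$ therefore has a $1$-Lipschitz Hessian within $1/10$ of $J$, and $\|H_j\|,\|H_j^{-1}\|\le2$.

Let $\Bc_j$ be the open ball of radius $\delta_j$ about $c_j$. We have $\|c_{j+1}-c_j\|+\delta_{j+1}\le3\gamma_j\delta_j\le\delta_j/2$. So the balls are nested, and the $j$th cutoff equals $1$ on $\Bc_{j+1}$. By induction, $f_j$ is quadratic on $\Bc_j$, with Hessian $H_j$ and stationary point $c_j$. Take $L=\lceil(t+1)/(d-1)\rceil$ and $f=f_L$. Then $f\in\Fc$, $z^*=c_L$, and $f=f_j$ near every point outside $\Bc_j$, for each $j\le L$.

\textbf{Part II: each ball costs $d-1$ calls.} Let $T_j$ be the index of the first call made at a point of $\Bc_j$, with $T_j=\infty$ if there is none. By Definition~\ref{def:call}, this is a gradient call. We claim that, for $j<L$,
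\begin{equation}\label{eq:delay}
\Pr\big(T_j<\infty\text{ and }T_{j+1}<T_j+d-1\big)\le2(d-1)p_j\le2^{-j}/8 .
\end{equation}
Condition on $G_0,\dots,G_{j-1}$ and on the random seed of the method. The runs on $f$ and on $f_{j+1}$ coincide until call $T_{j+1}$ has been chosen, so we may study the run on $f_{j+1}$. Its answers before call $T_j$ do not depend on $G_j$.

Each of the calls $T_j,\dots,T_j+d-2$ can be answered from one new product with $H_{j+1}$. A gradient call at $z$ needs $H_{j+1}(z-c_j)$. A product call $(z,v)$ needs only $H_{j+1}v$, because either $z\notin\Bc_j$ or the product $H_{j+1}(z-c_j)$ has already been obtained. Thus every gradient call among them is made at a point $c_j+u$ with $u$ in the span of these products' queries.

Apply Lemma~\ref{lem:goe} with $\bar H=H_j$. Conditioning on $\|G_j\|\le\Lambda$ at most doubles its failure probability. Outside the failure event, each such point satisfies
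\[
\|c_j+u-c_{j+1}\|\ge\tfrac12\|H_{j+1}u+b_j\|\ge\tfrac12(p_j\gamma_j/2)^{d-1}\gamma_j\delta_j\ge\delta_{j+1},
\]
so it lies outside $\Bc_{j+1}$. This proves \eqref{eq:delay}.

By a union bound, $T_L\ge1+L(d-1)>t+1$ with probability at least $3/4$. On this event $\|\hat z-z^*\|\ge\delta_L$. By averaging, the same probability bound holds for some fixed $f$. Now apply \eqref{eq:scales} with $L\le t/(d-1)+1$.
\end{proof}

\subsection{Deterministic methods}

\begin{proof}[Proof of Theorem~\ref{thm:lower}(b)]
We construct $g:\R^N\to\R$ and take $f=g(x)-\frac12\|y\|^2$ if $N=n$, and $f=\frac12\|x\|^2-g(y)$ otherwise. Each call to $f$, including the stronger kind allowed for $N=n$, is answered by one call to $g$. We attach a point $\zeta_k\in\R^N$ to the $k$th call. For a gradient call it is the queried point. For a product call at $\zeta_i$ in direction $v$ it is $\zeta_i+v$.

Put $w=N-1$. Let $h_k=\eta$ for $k\le0$, and
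\[
h_{k+1}=\eta2^{-k}h_kh_{k-w}\qquad(k\ge0).
\]
Then $h_{k+1}\le\eta^2h_k$. The numbers $a_k=\log(1/h_k)$ satisfy $a_{k+1}=a_k+a_{k-w}+O(k+1)$. Since $\tau_w^{k+1}=\tau_w^k+\tau_w^{k-w}$, the quantity $\max_{-w\le i\le k}a_i\tau_w^{-i}$ increases by a summable amount $O((k+1)\tau_w^{-k})$ at step $k$. Hence $a_k=O(\tau_w^k)$.

We answer call $k$ with a function $g_k$ that agrees with all earlier answers. Let $c_k$ be its minimizer. We also maintain an affine function $\ell_k$ with $\|\nabla\ell_k\|=1$ such that
\begin{equation}\label{eq:inv}
\ell_k(\zeta_i)=0\ \text{ for }(k-N)\vee0<i\le k,\qquad|\ell_k(c_k)|\ge2h_k,\qquad\|c_k-c_{k-1}\|\le7h_k .
\end{equation}
Initially $g_0=\frac12\|\cdot\|^2$, $c_0=c_{-1}=0$, and $\ell_0$ is any such affine function with $\ell_0(0)=2\eta$. If \eqref{eq:inv} holds up to $k$, then
\begin{equation}\label{eq:far}
\|\zeta_i-c_k\|\ge2h_i-7\sum_{j>i}h_j\ge h_i\qquad(1\le i\le k).
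\end{equation}

When call $k+1$ is announced, choose $\ell_{k+1}$ with unit gradient and vanishing at the last $N$ points, including $\zeta_{k+1}$. This is possible because $N$ points of $\R^N$ lie in a hyperplane. If $|\ell_{k+1}(c_k)|\ge2h_{k+1}$, keep $g_{k+1}=g_k$. Otherwise put $\delta=h_{k-w}$ and $g_{k+1}=g_k+\phi$, where
\[
\phi(u)=6h_{k+1}\,\theta\Big(\frac{u-c_k}\delta\Big)\frac{\ell_k(u)}{\ell_k(c_k)}\,\ell_{k+1}(u).
\]

\emph{Smoothness.} On the support of $\phi$, the factor $\ell_k/\ell_k(c_k)$ is at most $2\delta/h_k$ in modulus, its gradient has norm at most $1/h_k$, and $|\ell_{k+1}|\le2\delta$. So for $j=2,3$,
\[
\|\nabla^j\phi\|\le C_N\frac{h_{k+1}}{h_k}\delta^{2-j}=C_N\,\eta2^{-k}\delta^{3-j}\le C_N\,\eta2^{-k},
\]
where $C_N$ depends only on $N$ and $\theta$. For small $\eta$, every $g_k$ has a $1$-Lipschitz Hessian within $1/10$ of $I$.

\emph{Consistency.} If $i\le k-w$, then \eqref{eq:far} shows that $\phi$ vanishes near $\zeta_i$, so no call made at that point is affected. If $k-w<i\le k$, then both $\ell_k$ and $\ell_{k+1}$ vanish at $\zeta_i$. So $\phi$ and $\nabla\phi$ vanish there, and $\nabla^2\phi(\zeta_i)$ is a multiple of $\nabla\ell_k\nabla\ell_{k+1}^\top+\nabla\ell_{k+1}\nabla\ell_k^\top$. Any earlier product call at $\zeta_i$ has direction $\zeta_j-\zeta_i$ for some $i<j\le k$. This direction is orthogonal to both gradients, so that answer is unchanged too.

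\emph{The new minimizer.} We have $\nabla g_{k+1}(c_k)=6h_{k+1}(\nabla\ell_{k+1}+e)$ with $\|e\|=|\ell_{k+1}(c_k)/\ell_k(c_k)|\le\eta^2$. Also $c_{k+1}-c_k=-\bar H^{-1}\nabla g_{k+1}(c_k)$, where $\bar H$ is the average Hessian of $g_{k+1}$ between the two points, and $\|\bar H^{-1}-I\|\le1/9$. For $\eta^2\le1/20$ this gives
\[
\|c_{k+1}-c_k+6h_{k+1}\nabla\ell_{k+1}\|\le h_{k+1}.
\]
Hence $\|c_{k+1}-c_k\|\le7h_{k+1}$ and $|\ell_{k+1}(c_{k+1})|\ge5h_{k+1}-2h_{k+1}$. So \eqref{eq:inv} holds at $k+1$.

Finally take $g=g_{t+1}$. Its minimizer has norm at most $7\sum_{j\ge1}h_j\le\Delta$, so $f\in\Fc$. By \eqref{eq:far}, the error of the output is at least $h_{t+1}\ge\exp(-C\tau_{N-1}^t)$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:lower}(c)]
Repeat the construction with $N=w=d$, starting from the field $F_0(u)=u$. Now $c_k$ is the zero of $F_k$, which exists and is unique because $u-F_k(u)$ is a contraction. In place of $\nabla\phi$, add the field
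\[
\Phi(u)=6h_{k+1}\,\theta\Big(\frac{u-c_k}\delta\Big)\frac{\ell_k(u)}{\ell_k(c_k)}\,\nabla\ell_{k+1},\qquad\delta=h_{k-d}.
\]
For $j=1,2$ we have $\|\nabla^j\Phi\|\le C_d(h_{k+1}/h_k)\delta^{1-j}\le C_d\,\eta2^{-k}$, which gives the required smoothness. The field $\Phi$ vanishes near $\zeta_i$ for $i\le k-d$. For $k-d<i\le k$ we have $\ell_k(\zeta_i)=0$, so $\Phi(\zeta_i)=0$ and $\Phi'(\zeta_i)$ is a multiple of $\nabla\ell_{k+1}\nabla\ell_k^\top$. This matrix annihilates $\zeta_j-\zeta_i$ for $i<j\le k$, so all earlier answers are preserved. Since $\Phi(c_k)=6h_{k+1}\nabla\ell_{k+1}$, the estimate for $c_{k+1}$ holds with $e=0$. The error is therefore at least $h_{t+1}\ge\exp(-C\tau_d^t)$.
\end{proof}

\section{Related work}

\paragraph{Minimax optimization.} \citet{evtushenko1974b} already described a quadratically convergent Newton iteration for this problem. The follower's step in SN is taken from \citet{zhang2020}, and the use of the total gradient for the leader is due to \citet{evtushenko1974b} and \citet{fiez2020}. For strongly concave followers, \citet{ma2026} combine global convergence with a local superlinear rate, and \citet{zhou2026} determine the global second-order complexity up to a logarithm. Those results count iterations that use whole Hessians, and do not give the best local order per product. \citet{liu2022} give quasi-Newton methods for strongly-convex-strongly-concave problems with rates of the form $\exp(-ct^2)$, which is slower than any order above one. \citet{hu2026} and \citet{chen2026} design gradient methods whose limits are local minimax points, with linear rates at nondegenerate solutions. We do not address this selection problem: CS is attracted by every nondegenerate stationary point.

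\paragraph{Secant methods.} Known ways to handle nearly dependent steps include extra evaluations \citep{brent1973,gragg1976} and restarting or discarding old steps \citep{gay1978,burdakov1983}. Estimating the Jacobian by filtering or by weighted least squares appears in \citet{thomas1975} and \citet{bierlaire2006}. Telescoping determinants is a standard device for least squares \citep{lai1982}, and a log-determinant potential is used for quasi-Newton methods by \citet{byrd1989}. To our knowledge, order $\tau_d$ had not been proved with a single evaluation at every step and no condition on the steps.

\paragraph{Lower bounds.} \citet{jankowska1979} studies the order and optimality of the multivariate secant method for prescribed information and positions of points. Theorem~\ref{thm:lower} places no restriction on the query points or on memory. Its deterministic parts follow the resisting-oracle approach of \citet{ny1983}.ening of the randomized part, conditioning a Gaussian matrix on adaptive products, is the technique used by \citet{simchowitz2018} for eigenvector problems.

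\end{document}
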